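\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sampling Sets for Group Orbits\\ That Work in Every Realization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Guarantees for sparse recovery from a sampled group orbit depend on the basis in which the representation is realized. We ask how large a single sampling set must be in order to serve all realizations. For every irreducible representation of dimension $n$, there is a set of the Gaussian size $O(s\log(en/s))$ that gives stable $s$-sparse recovery in every realization, provided this size is at most $n$. The restricted isometry property costs exactly one more logarithm in the worst case: for $n^\alpha\le s\le n^{1-\alpha}$, order $s\log^2n$ samples always suffice, and for the Pauli representation no sampling set of smaller order does. Both results follow from sharp estimates for two unitarily invariant constants of the sampling set.
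\end{abstract}

\section{Introduction}
Consider linear measurements $y=\Phi x$, with $\Phi\in\C^{m\times n}$, of a signal $x\in\C^n$ that is $s$-sparse, i.e. has $\|x\|_0\le s$ nonzero entries. We say that $\Phi$ does \textit{stable $s$-sparse recovery} if, for all $x,y,\eta$ with $\|\Phi x-y\|_2\le\eta$, every minimizer $x^\sharp$ of $\|z\|_1$ subject to $\|\Phi z-y\|_2\le\eta$ satisfies
\begin{align}\label{eq:stable}
\|x-x^\sharp\|_2\le \frac{C}{\sqrt s}\min_{\|z\|_0\le s}\|x-z\|_1+C\eta .
\end{align}
The usual way to (\ref{eq:stable}) is through the restricted isometry constant $\delta_s$, the maximum of $|\|\Phi x\|_2^2-1|$ over all $s$-sparse unit vectors. Gaussian matrices have small $\delta_s$ and do stable recovery with $m$ of order $s\log(en/s)$, and this order is optimal \cite{FR}.

F\"uhr and Gilles \cite{FG} study measurements taken from a group orbit. Let $G$ be a finite group and $\pi$ a unitary, possibly projective, representation of $G$ on $\C^n$. Its \textit{realizations} are the representations $g\mapsto V\pi(g)V^*$ with $V$ unitary.

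\begin{definition}\label{def:Phi}
Let $\Omega\subset G$ be a sampling set with $m$ elements, and let $\xi\in\C^n$ have independent $L$-subgaussian entries of mean $0$ and variance $1$. The measurement matrix of $\pi$ and $\Omega$ is given by
\[
(\Phi x)_g=m^{-1/2}\langle x,\pi(g)\xi\rangle,\qquad g\in\Omega .
\]
\end{definition}

Extending the bound for partial random circulant matrices in \cite{KMR}, it is shown in \cite{FG} that $\delta_s$ is small once $m\gtrsim s\,C_{\Omega,\pi}\log^2(s\,C_{\Omega,\pi})\log^2n$, where
\[
C_{\Omega,\pi}=\max_{1\le j\le n}\ \max_{\|y\|_2=1}\sum_{g\in\Omega}|\langle e_j,\pi(g)y\rangle|^2 .
\]
That paper ends by pointing out that this constant, and recovery itself, can depend on the realization. The sequel \cite{GF} deals with this by randomizing $\Omega$, at the cost of further logarithms. There the realization is fixed before $\Omega$ is drawn, so the good sampling sets may change with the realization. The sparsity model is likewise fixed in advance in \cite{JL}, and in \cite{MRW}, where randomly subsampled convolutions are shown to do stable recovery at the Gaussian rate for $s\lesssim\sqrt{n/\log n}$.

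In this work we reverse the order: \textit{can $\Omega$ be fixed first, so that it works in whatever realization is chosen afterwards, and how large must it be?} Theorem~\ref{th:main} answers this for irreducible representations, and Remark~\ref{rem:reducible} treats reducible ones. The answers for stable recovery and for the restricted isometry property differ. A gap between these two notions is known for matrices with heavy-tailed entries \cite{DLR}. Here it occurs although every entry of $\Phi$ is Gaussian.

We write $\Sph$ for the unit sphere of $\C^n$ and $\|\cdot\|$ for the operator norm. For $T\subset\C^n$ let $w(T)=\E\sup_{x\in T}|\langle x,\gamma\rangle|$, where $\gamma$ is a standard complex Gaussian vector. The constants $c,C>0$ may change from line to line and depend at most on $L$.

\section{Sparse recovery in every realization}\label{sect:main}

The extremal example for the restricted isometry property will be the Pauli representation. It is the irreducible projective representation of $\Z_2^q\times\Z_2^q$ in dimension $n=2^q$ given by $\pi(a,b)e_t=(-1)^{b\cdot t}e_{t+a}$ for $t\in\Z_2^q$. Note that $|G|\ge n^2$ for every irreducible $\pi$, since $\pi(G)$ spans $\C^{n\times n}$.

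\begin{theorem}\label{th:main}
Let $\pi$ be irreducible of dimension $n\ge2$, let $1\le s\le n$, and let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose that $Cs\log(en/s)\le m\le n$. Then all but a fraction $e^{-\sqrt m}$ of the sets $\Omega\subset G$ of size $m$ have the following property: in every realization, $\Phi$ does stable $s$-sparse recovery with probability at least $1-2e^{-cm}$.
\item[(b)] Suppose that $m\le n$ and
\begin{align}\label{eq:mRIP}
m\ge C\delta^{-2}s\log\Big(\frac{en}{s}\Big)\frac{\log^2(2n)}{\log(en/m)} .
\end{align}
Then all but a fraction $1/n$ of the sets $\Omega\subset G$ of size $m$ have the following property: in every realization, $\delta_s\le\delta$ with probability at least $1-2(s/en)^s$.
\item[(c)] For $\alpha\in(0,\frac12)$ there is $c_\alpha>0$ such that the following holds. Let $\pi$ be the Pauli representation, let $\xi$ be standard complex Gaussian, and let $n^\alpha\le s\le n^{1-\alpha}$. For every $\Omega$ of size $m\le c_\alpha s\log^2n$ there is a realization in which $\delta_s\ge1$ with probability $1-o(1)$ as $n\to\infty$.
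\end{enumerate}
\end{theorem}

For fixed $\alpha,\delta$ and large $n$, condition (\ref{eq:mRIP}) can be met with $m=O_\alpha(\delta^{-2}s\log^2n)$ whenever $s\le n^{1-\alpha}$. Thus (b) and (c) match.

The proof rests on two constants that do not change when $\pi$ is replaced by another realization:
\begin{align*}
K_{\Omega,\pi}&=\max_{x,y\in\Sph}\sum_{g\in\Omega}|\langle x,\pi(g)y\rangle|^2,\\
D_{\Omega,\pi}&=\max_{x,y\in\Sph}\frac1m\Big(\sum_{g\in\Omega}|\langle x,\pi(g)y\rangle|\Big)^2 .
\end{align*}
The first is the largest value of $C_{\Omega,\pi}$ over all realizations. The second satisfies
\begin{align}\label{eq:Ddual}
\sqrt{mD_{\Omega,\pi}}=\max_{\|a\|_\infty\le1}\Big\|\sum_{g\in\Omega}a_g\pi(g)\Big\| .
\end{align}
Choosing random signs in (\ref{eq:Ddual}) shows $D_{\Omega,\pi}\ge1$, and the Cauchy-Schwarz inequality gives $D_{\Omega,\pi}\le K_{\Omega,\pi}\le m$. The next theorem shows that the smaller constant already controls recovery. For matrices with independent Gaussian entries, estimates of this form go back to \cite{Gordon}, \cite{Schechtman}.

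\begin{theorem}\label{th:fixed}
Let $\Phi$ be as in Definition~\ref{def:Phi}, with arbitrary $\pi$ and $\Omega$. Write $D=D_{\Omega,\pi}$ and $K=K_{\Omega,\pi}$. Let $\emptyset\ne T\subset\Sph$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $m\ge CD\,w(T)^2$, then with probability at least $1-2e^{-cm/D}$ we have $c\le m^{-1/2}\|\Phi x\|_1\le C$ for all $x\in T$.
\item[(ii)] If $m\ge C\delta^{-2}K\,w(T)^2$, then with probability at least $1-2e^{-c\delta^2m/K}$ we have $|\|\Phi x\|_2^2-1|\le\delta$ for all $x\in T$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The idea behind (i) is that, for each $x$, half of the vectors $\pi(g)^*x$ form a system with upper frame bound $4D$. Which half this is depends on $x$. We use three known results.

\begin{theorem}[special case of {\cite[Theorem 3.1]{KMR}}]\label{th:KMR}
Let $\mathcal A$ be a set of matrices with $\|A\|_F\le1$ and $\|A\|\le u$ for all $A\in\mathcal A$, and let $\gamma_2$ be Talagrand's functional. If $u+\gamma_2(\mathcal A,\|\cdot\|)\le c\delta$, then
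\[
\Prob\Big(\sup_{A\in\mathcal A}\big|\|A\xi\|_2^2-\|A\|_F^2\big|>\delta\Big)\le2e^{-c\delta^2/u^2}.
\]
\end{theorem}

\begin{theorem}[{\cite[Chapter 2]{Talagrand}}, {\cite[Section 8.6]{Vershynin}}]\label{th:MM}
Let $T\subset\C^n$ be bounded. Then $\gamma_2(T,\|\cdot\|_2)\le Cw(T)$, and there are $T_j\subset T$ with $|T_j|\le2^{2^j}$ such that
\[
\sup_{x\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(x,T_j)\le Cw(T).
\]
Moreover, for $u>0$, with probability at least $1-2e^{-u^2}$,
\begin{align}\label{eq:compare}
\sup_{v\in T}|\langle v,\xi\rangle|\le C\Big(w(T)+u\sup_{v\in T}\|v\|_2\Big).
\end{align}
\end{theorem}

\begin{theorem}[little Grothendieck theorem, {\cite[Section 5]{Pisier}}]\label{th:GT}
For $B\in\C^{n\times m}$ there is a probability vector $p$ such that
\[
\|Ba\|_2^2\le2\|B\|_{\infty\to2}^2\sum_ip_i|a_i|^2\quad\text{for all }a\in\C^m.
\]
\end{theorem}

For (ii), let $A_x$ be the matrix with rows $m^{-1/2}x^*\pi(g)$, $g\in\Omega$. Then $\|A_x\xi\|_2=\|\Phi x\|_2$, $\|A_x\|_F=\|x\|_2$ and
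\[
\|A_x-A_{x'}\|\le\sqrt{K/m}\,\|x-x'\|_2 .
\]
Since $w(T)\ge\frac12$, the claim follows from Theorems~\ref{th:KMR} and \ref{th:MM} with $u=\sqrt{K/m}$.

For (i), consider the seminorm $f(x)=m^{-1/2}\|\Phi x\|_1$ and put $\mu=m/D$. By assumption, $\mu$ exceeds a large constant. Let $\|z\|_{[k]}$ be the Euclidean norm of the $k$ largest entries of $z$ in modulus. If $z$ has at most $m$ entries, each standard complex Gaussian but not necessarily independent, then $\E\|z\|_{[k]}^2\le kt+\sum_i\E(|z_i|^2-t)_+\le kt+me^{-t}$ for $t\ge0$. Hence, for $k\le m$,
\begin{align}\label{eq:topk}
\E\|z\|_{[k]}^2\le k\log(em/k).
\end{align}

\begin{lemma}\label{lem:point}
There are $c_0,c_1\in(0,1)$, depending only on $L$, such that for all $x\in\Sph$ and $u>0$,
\begin{align}
\Prob\big(f(x)>C(1+u/\sqrt\mu)\big)&\le2e^{-u^2},\label{eq:up}\\
\Prob\big(f(x)<c_0\big)&\le4e^{-c_1\mu}.\label{eq:low}
\end{align}
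\end{lemma}
\begin{IEEEproof}
Let $B$ have the unit columns $\pi(g)^*x$, $g\in\Omega$. Then $f(x)=\|B^*\xi\|_1/m$, and $\|B\|_{\infty\to2}^2\le mD$ by (\ref{eq:Ddual}). The set $\{Ba/m:\|a\|_\infty\le1\}$ has width at most $1$ and radius at most $\mu^{-1/2}$. So (\ref{eq:compare}) gives (\ref{eq:up}).

Take $p$ from Theorem~\ref{th:GT} and let $B_0$ consist of the columns with $p_g\le2/m$. There are at least $m/2$ of them, and $\|B_0\|^2\le4D$. Put $z=B_0^*\xi$. By Theorem~\ref{th:KMR} for the single matrix $B_0^*/\sqrt m$, we have $\|z\|_2^2\ge m/4$ with probability at least $1-2e^{-c\mu}$.

Let $\beta>0$ be a small constant and $k=\lceil\beta m\rceil$; we may assume $\beta m\ge1$. Apply (\ref{eq:compare}) with $u^2=\beta\mu$ to the set $\{B_0a:\|a\|_2\le1,\|a\|_0\le k\}$. By (\ref{eq:topk}), with probability at least $1-2e^{-\beta\mu}$,
\[
\|z\|_{[k]}^2\le C\beta\log(e/\beta)\,m\le m/8 .
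\]
On both events, the remaining entries of $z$ have squared norm at least $m/8$, and each has modulus at most $(8\beta)^{-1/2}$. Therefore $\|z\|_1\ge m\sqrt{\beta/8}$.
\end{IEEEproof}

Now take the sets $T_j$ from Theorem~\ref{th:MM}, and let $x_j\in T_j$ be a point closest to $x\in T$. Choose $i$ with $c_1\mu/4<2^i\le c_1\mu/2$. By Lemma~\ref{lem:point} with $u=\sqrt\mu$ and a union bound, $c_0\le f\le C$ on $T_i$, except with probability $6e^{-c_1\mu/2}$. For each $j\ge i$, apply (\ref{eq:up}) with $u^2=4\cdot2^j$ to the normalizations of the at most $2^{3\cdot2^j}$ nonzero vectors in $T_{j+1}-T_j$. Except with probability $\sum_{j\ge i}2e^{-2^j}\le4e^{-c_1\mu/4}$, all $x\in T$ satisfy
\[
f(x-x_i)\le\frac{C}{\sqrt\mu}\sum_{j\ge i}2^{j/2}\|x_{j+1}-x_j\|_2\le\frac{Cw(T)}{\sqrt\mu}\le\frac{c_0}2 .
\]
The triangle inequality for $f$ completes the proof of (i).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
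The set $T=\{x\in\Sph:\|x\|_1\le4\sqrt s\}$ contains all $s$-sparse unit vectors. Splitting off the $s$ largest entries of $\gamma$ gives $|\langle x,\gamma\rangle|\le5\|\gamma\|_{[s]}$ on $T$. Thus $w(T)^2\le25s\log(en/s)$ by (\ref{eq:topk}).

In (a) we have $\log(en)\le m\le n$. Theorem~\ref{th:D} below, with $t=\sqrt m$, gives $D_{\Omega,\pi}\le C$ for all but a fraction $e^{-\sqrt m}$ of the sets $\Omega$. Fix such a set and any realization. On the event of Theorem~\ref{th:fixed}(i), $\|\Phi x\|_2\ge m^{-1/2}\|\Phi x\|_1\ge c$ on $T$. Hence
\[
\|v\|_2\le\frac{\|v\|_1}{4\sqrt s}+C\|\Phi v\|_2\qquad\text{for all }v\in\C^n .
\]
For $|J|\le s$ this yields $\|v_J\|_2\le\|v_{J^c}\|_1/(3\sqrt s)+C\|\Phi v\|_2$. This is the $\ell_2$-robust null space property, which implies (\ref{eq:stable}) by \cite[Theorem 4.22]{FR}.

Part (b) follows from Theorem~\ref{th:fixed}(ii) and Theorem~\ref{th:K}. Part (c) is contained in Proposition~\ref{prop:pauli}.
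\end{IEEEproof}

\begin{remark}
The sets in Theorem~\ref{th:main}(a) are selected by the condition $D_{\Omega,\pi}\le C$, which does not refer to sparsity. By Theorem~\ref{th:fixed}(i), the same $\Omega$ serves every signal model $T$ with $w(T)^2\le cm$, including models chosen with knowledge of $\Omega$.
\end{remark}

\section{The constant $D_{\Omega,\pi}$}\label{sect:D}

Estimating $D_{\Omega,\pi}$ reduces to estimating $\E\|\sum_{k\le m}\epsilon_k\pi(g_k)\|$ for independent signs $\epsilon_k$ and uniform $g_k\in G$. The non-commutative Khintchine inequality gives $O(\sqrt{m\log n})$. The inequalities of \cite{BvH} give $O(\sqrt m)$ for $m\gtrsim\log^4n$; see \cite{Lancien} for a closely related application and \cite{BKNPW} for recent work on the logarithms in such bounds. Theorem~\ref{th:main}(a) needs $O(\sqrt m)$ already for $m$ of order $\log n$. On the other hand, the examples in \cite{LMR}, \cite{Zhao} show that some dependence on $n$ is unavoidable. The exact worst-case dependence turns out to be
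\[
r(m,n)=1+\frac{\ell}{\log(2+m/\ell)},\qquad\ell=\log\log(16n).
\]
Here $\ell\ge1$. If $m\ge(\log n)^a$ with $a>0$, then $r(m,n)$ is bounded in terms of $a$.

\begin{theorem}\label{th:D}
Let $\pi$ be irreducible of dimension $n$, and let $\Omega$ be a uniformly random subset of $G$ of size $m$. For $t>0$, with probability at least $1-e^{-t}$,
\[
D_{\Omega,\pi}\le C\Big(r(m,n)+\frac mn+\frac{t^2}m\Big).
\]
\end{theorem}

The main step is the following matrix inequality. We write $\tau=\frac1{2n}\tr$ for the normalized trace on $\C^{2n\times2n}$.

\begin{proposition}\label{prop:sum}
Let $X_1,\dots,X_m$ be independent Hermitian random $2n\times2n$ matrices taking finitely many values. Assume that $\E X_k=0$, $\|X_k\|\le1$ and
\begin{align}\label{eq:iso}
\E\,\tau(AX_kBX_k)\le4\tau(A)\tau(B)\quad\text{for all }A,B\ge0 .
\end{align}
Then $\E\lambda_{\max}(\sum_kX_k)\le C\sqrt{m\,r(m,n)}$.
\end{proposition}

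\begin{IEEEproof}
If $m\le\ell$, the trivial bound $m$ suffices. So let $m>\ell$; in particular $m\ge2$. Let $\rho$ be $2n$ times the orthogonal projection onto a top eigenvector of $\sum_kX_k$, and put $\rho_k=\E[\rho\mid X_1,\dots,X_k]$ for $0\le k\le m$. Then $\rho_k\ge0$, $\tau(\rho_k)=1$ and
\[
\E\lambda_{\max}\Big(\sum_kX_k\Big)=\sum_k\E\,\tau(\rho_kX_k).
\]
We will split $X_k$ along the spectrum of $\rho_{k-1}$. A contribution from the large eigenvalues forces the martingale to move mass to much larger ones, and this can only happen a few times.

Define the \textit{level} of an eigenvalue $u$ as $\log_m\max\{u,1\}$. For an interval $J\subset[0,\infty)$, let $P_k(J)$ be the spectral projection of $\rho_{k-1}$ for the eigenvalues with level in $J$. Markov's inequality gives $\tau(P_k(J))\le m^{-\inf J}$. Since $X_k$ is independent of $\rho_{k-1}$, (\ref{eq:iso}) implies
\begin{align}\label{eq:overlap}
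\E\,\tau\big(P_k(J)X_kP_k(J')X_k\big)\le4m^{-\inf J-\inf J'} .
\end{align}
Set
\[
\Sigma(J',J)=\sum_k\E\,\tau\big(\rho_kP_k(J')X_kP_k(J)\big).
\]
This is additive in each argument, and $\Sigma(J,J')=\overline{\Sigma(J',J)}$. We have to bound $\Sigma([0,\infty),[0,\infty))$, and we do so with three lemmata. The first uses a power-type potential, as in \cite{ALO}.

\begin{lemma}\label{lem:low}
We have $\Sigma([0,8),[0,8))\le C\sqrt m$.
\end{lemma}
\begin{IEEEproof}
For positive definite $A,B$,
\begin{align}\label{eq:young}
\tfrac{16}{15}\tau(B^{15/16})\le\tau(BA)+\tfrac1{15}\tau(A^{-15}).
\end{align}
For scalars this is Young's inequality. The matrix case follows by expanding $A$ and $B$ in their spectral projections, since a product of two projections has nonnegative trace.

Fix $k$, and let $\E'$ denote expectation given $X_1,\dots,X_{k-1}$. Put $P=P_k([0,8))$, $\theta=1/(4\sqrt m)$ and
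\[
R=(\Id+\rho_{k-1})^{1/16},\qquad Y=R^{1/2}PX_kPR^{1/2}.
\]
Then $\|\theta Y\|\le\theta(1+m^8)^{1/16}\le\frac12$. Hence
\[
A=R^{-1}-\theta PX_kP=R^{-1/2}(\Id-\theta Y)R^{-1/2}
\]
is positive definite. The Lieb-Thirring inequality \cite[Chapter IX]{Bhatia} states that $\tau((R^{1/2}WR^{1/2})^{15})\le\tau(R^{15}W^{15})$ for $W\ge0$. Together with $(1-y)^{-15}\le1+15y+Cy^2$ for $|y|\le\frac12$, it gives
\[
\tau(A^{-15})\le\tau(R^{15})+15\theta\tau(R^{15}Y)+C\theta^2\tau(R^{15}Y^2).
\]
We have $\E'Y=0$. Since $P$ commutes with $R$ and $\tau(R)\le\tau(R^{16})=2$, (\ref{eq:iso}) yields
\[
\E'\tau(R^{15}Y^2)=\E'\tau(PR^{16}X_kPRX_k)\le16 .
\]
For $B=\Id+\rho_k$ we have $\E'B=R^{16}$, and so
\[
\E'\tau(BA)=\tau(R^{15})-\theta\,\E'\tau(\rho_kPX_kP).
\]
Put $h_k=\E\,\tau((\Id+\rho_k)^{15/16})\in[1,2]$. Inserting these estimates into (\ref{eq:young}) gives
\[
\theta\,\E\,\tau(\rho_kPX_kP)\le\tfrac{16}{15}(h_{k-1}-h_k)+C\theta^2 .
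\]
Sum over $k$ and divide by $\theta$.
\end{IEEEproof}

\begin{lemma}\label{lem:cross}
Let $b>0$, and let $Q_k$ be random matrices with $0\le Q_k\le P_k([0,b))$. Then
\[
\sum_k\E\,\tau(\rho_kQ_k)\le1+m^b\sum_k\E\,\tau(Q_k).
\]
\end{lemma}
\begin{IEEEproof}
Let $F(A)=\max_{0\le Q\le\Id}\tau((A-m^b\Id)Q)$. For $A=\rho_{k-1}$ the maximum is attained at $P=P_k([b,\infty))$, which depends only on $X_1,\dots,X_{k-1}$. For $A=\rho_k$ the matrix $Q=P+Q_k$ is admissible. The martingale property therefore gives
\[
\E F(\rho_k)\ge\E F(\rho_{k-1})+\E\,\tau(\rho_kQ_k)-m^b\,\E\,\tau(Q_k).
\]
Sum over $k$ and use $0\le F(\rho_k)\le1$.
\end{IEEEproof}

\begin{lemma}\label{lem:near}
Let $h\ge4$, and let $J=[a,b)$ and $J'=[a',b')$ be subintervals of $[h,\infty)$ of length at most $h/4$. Then $|\Sigma(J',J)|\le3$.
\end{lemma}
\begin{IEEEproof}
Let $W_k=P_k(J')X_kP_k(J)$ and $|W_k|=(W_k^*W_k)^{1/2}$. The polar decomposition gives
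\[
2|\tau(\rho_kW_k)|\le\tau(\rho_k|W_k|)+\tau(\rho_k|W_k^*|).
\]
We have $0\le|W_k|\le P_k(J)$. By Cauchy-Schwarz and (\ref{eq:overlap}),
\[
\E\,\tau(|W_k|)\le m^{-a/2}\big(\E\,\tau(W_k^*W_k)\big)^{1/2}\le2m^{-a-a'/2}.
\]
Since $1+b-a-a'/2\le1-h/4\le0$, Lemma~\ref{lem:cross} shows that $\sum_k\E\,\tau(\rho_k|W_k|)\le3$. The same argument, with $J$ and $J'$ interchanged, applies to $|W_k^*|$.
\end{IEEEproof}

We return to the proof of Proposition~\ref{prop:sum}. Put
\[
M=\lceil(2+m/\ell)^{1/8}\rceil\ge2 .
\]
Let $b_0=0$, $b_1=4$ and $b_j=8M^{j-2}$ for $j\ge2$, and set $J_j=[b_j,b_{j+1})$. All levels are at most $\log_2(2n)$. They therefore lie in $J_0\cup\dots\cup J_q$ for some $q$ with
\[
2\le q\le C(1+\ell/\log M)\le C\,r(m,n).
\]
We divide the terms $\Sigma(J_j,J_i)$ into three groups.

The terms with $i,j\le1$ add up to at most $C\sqrt m$ by Lemma~\ref{lem:low}.

Next consider $|i-j|\ge2$. For $j\ge2$ put
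\[
W_{k,j}=P_k(J_j)X_kP_k([0,b_{j-1})).
\]
Then $0\le W_{k,j}^*W_{k,j}\le P_k([0,b_{j-1}))$, so Lemma~\ref{lem:cross} and (\ref{eq:overlap}) give
\[
\sum_k\E\,\tau(\rho_kW_{k,j}^*W_{k,j})\le1+4m^{1+b_{j-1}-b_j}\le5 .
\]
Moreover, $\sum_j\tau(\rho_kP_k(J_j))=1$, and by Cauchy-Schwarz
\[
|\tau(\rho_kW_{k,j})|^2\le\tau(\rho_kP_k(J_j))\,\tau(\rho_kW_{k,j}^*W_{k,j}).
\]
A second application of Cauchy-Schwarz yields
\[
\sum_{j=2}^q\sum_k\E|\tau(\rho_kW_{k,j})|\le\sqrt{5mq}.
\]
Thus the second group contributes at most $2\sqrt{5mq}$.

There remain at most $3q$ pairs, and they satisfy $|i-j|\le1$ and $i,j\ge1$. For such a pair let $h=b_{\min\{i,j\}}\ge4$. Both intervals lie in $[h,M^2h)$. Cutting each into $4M^2$ equal pieces and using Lemma~\ref{lem:near}, we get $|\Sigma(J_j,J_i)|\le48M^4$. Altogether,
\[
\E\lambda_{\max}\Big(\sum_kX_k\Big)\le C\sqrt m+2\sqrt{5mq}+144\,qM^4 .
\]
Finally, $M^4\le C\sqrt{m/\ell}$ and $q\le C\ell$, so $qM^4\le C\sqrt{mq}$.
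\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:D}]
For uniform $g\in G$ and every $B\in\C^{n\times n}$, Schur's lemma gives
\begin{align}\label{eq:schur}
\E\,\pi(g)B\pi(g)^*=\E\,\pi(g)^*B\pi(g)=\frac{\tr B}{n}\,\Id .
\end{align}
In particular, $\E|\langle x,\pi(g)y\rangle|^2=1/n$ for $x,y\in\Sph$. Put
\begin{align}\label{eq:dilation}
H_g=\begin{pmatrix}0&\pi(g)\\ \pi(g)^*&0\end{pmatrix}.
\end{align}
A positive semidefinite $2\times2$ block matrix $B$ is at most twice its block diagonal. Hence (\ref{eq:schur}) implies $\E H_gBH_g\le4\tau(B)\Id$. Let $g_1,\dots,g_m$ be independent and uniform, and let $\epsilon_k$ be independent signs. Then Proposition~\ref{prop:sum} applies to $X_k=\epsilon_kH_{g_k}$ and gives
\[
\E\Big\|\sum_k\epsilon_k\pi(g_k)\Big\|\le C\sqrt{m\,r(m,n)} .
\]

Write $z_k=\langle x,\pi(g_k)y\rangle$ and $Z=\max_{x,y\in\Sph}\sum_k|z_k|$. Replacing $x$ by $ix$ exchanges real and imaginary parts up to sign, so $Z\le2\max_{x,y}\sum_k|\re z_k|$. By symmetrization and the contraction principle \cite[Chapter 11]{BLM},
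\begin{align*}
\E Z&\le\frac{2m}{\sqrt n}+4\,\E\max_{x,y\in\Sph}\sum_k\epsilon_k|\re z_k|\\
&\le\frac{2m}{\sqrt n}+4\,\E\Big\|\sum_k\epsilon_k\pi(g_k)\Big\| .
\end{align*}
As a supremum of sums of independent $[0,1]$-valued terms, $Z$ is self-bounding. So $\log\E e^Z\le(e-1)\E Z$ by \cite[Theorem 6.12]{BLM}.

We pass to sampling without replacement as in \cite{Hoeffding}. Complete $\{g_1,\dots,g_m\}$ uniformly at random to a set $\Omega$ of size $m$. Then $\Omega$ is uniform. By symmetry, given $\Omega$, each of its elements has expected multiplicity one among the $g_k$. Since $e^Z$ is a convex function of the multiplicities, Jensen's inequality gives $\E\exp\sqrt{mD_{\Omega,\pi}}\le\E e^Z$. By Markov's inequality, $\sqrt{mD_{\Omega,\pi}}\le2\E Z+t$ with probability at least $1-e^{-t}$.
\end{IEEEproof}

For $m\le n$, every irreducible representation thus has a sampling set with $D_{\Omega,\pi}\le C\min\{m,r(m,n)\}$. The affine group $\Z_p\rtimes\Z_p^*$, $p$ prime, which also serves as an example in \cite{FG}, shows that this is optimal for all such $m$. Let $\chi$ be a nontrivial character of $\Z_p$, and consider the irreducible representation of dimension $n=p-1$ given by
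\[
\pi(k,l)e_t=\chi\big(k/(lt)\big)e_{lt},\qquad t\in\Z_p^* .
\]
For $m\lesssim\log\log p$, the following bound is a consequence of \cite{Zhao}.

\begin{proposition}\label{prop:affine}
For this representation, every sampling set $\Omega$ of size $m$ satisfies $D_{\Omega,\pi}\ge c\min\{m,r(m,n)\}$.
\end{proposition}
\begin{IEEEproof}
Let $j=\lfloor\beta\min\{m,r(m,n)\}\rfloor$ for a small absolute constant $\beta>0$. If $j=0$, use $D_{\Omega,\pi}\ge1$. Otherwise $r(m,n)\ge1/\beta$, so $\ell$ is large, and
\[
j\le\min\Big\{\beta m,\frac{2\beta\ell}{\log(2+m/\ell)}\Big\}.
\]
The function $u\mapsto u\log(em/u)$ increases on $(0,m]$. Using the first bound if $m\le\ell$ and the second otherwise, we get $j\log(em/j)\le C\beta\log(e/\beta)\ell\le\ell/4$. Therefore
\[
N:=m\binom mj\le\Big(\frac{em}j\Big)^{2j}\le\sqrt{\log(16n)},
\]
and $6^N<p$.

Write $\Omega=\{(k_i,l_i):1\le i\le m\}$ and $l_I=\prod_{i\in I}l_i$. Divide the unit circle into six equal arcs. By the pigeonhole principle, there are $u\ne u'$ in $\Z_p$ such that $\chi(uk_i/l_I)$ and $\chi(u'k_i/l_I)$ lie in the same arc for all $i$ and all $I$ with $|I|=j$. For $t=1/(u-u')$ it follows that $\re\chi(k_i/(l_It))\ge\frac12$ for all these $i$ and $I$. Put
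\[
x=\sum_{|I|=j}e_{l_It},\qquad y=\sum_{|I|=j-1}e_{l_It},
\]
and $Z=\sum_i\sum_vx(v)y(v/l_i)$. The choice of $t$ gives
\[
\sum_i|\langle x,\pi(k_i,l_i)y\rangle|\ge Z/2 .
\]
Deleting an index from $I$ shows $\sum_iy(v/l_i)\ge jx(v)$. Adding one shows $\sum_ix(l_iv)\ge(m-j+1)y(v)$. Hence $Z\ge j\|x\|_2^2$ and $Z\ge(m-j+1)\|y\|_2^2$. Multiplying the two bounds yields $D_{\Omega,\pi}\ge j(m-j+1)/(4m)\ge j/8$.
\end{IEEEproof}

\begin{remark}\label{rem:reducible}
Let $\pi$ be arbitrary, and let $d$ be the least dimension of an irreducible constituent. By (\ref{eq:Ddual}), $D_{\Omega,\pi}$ is the maximum of the constants of at most $n$ constituents. Theorem~\ref{th:D} with $t=2\sqrt m$ and a union bound show that Theorem~\ref{th:main}(a) remains true if $\log^2(2n)\le m\le d$.

The condition $m\le d$ is necessary up to a constant. Choose a realization in which $e_1$ lies in an invariant subspace of dimension $d$, and let $\xi$ be standard complex Gaussian. For every $\Omega$, $\|\Phi e_1\|_2^2$ is a convex combination of $d$ independent standard exponential variables. So it is below $\varepsilon$ with probability at least $(1-e^{-\varepsilon})^d$. But (\ref{eq:stable}) with $x=e_1$ and $y=0$ requires $\|\Phi e_1\|_2\ge1/C$. A failure probability of at most $2e^{-cm}$ therefore forces $m\le C'd$.
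\end{remark}

\section{The constant $K_{\Omega,\pi}$}\label{sect:K}

We now bound the constant of \cite{FG} in all realizations at once. For independent samples and $m\le n$, Aubrun's theorem on randomizing channels \cite{Aubrun} gives the order $\log^6n$. Our proof combines the matrix multiplicative weights update, as used for learning quantum states in \cite{ACHKN}, with a sample compression argument in the sense of \cite{FW}. A single entropy budget pays for all scales. Entropic descent is applied to the restricted isometry property of subsampled Fourier-type matrices in \cite{BIK}.

\begin{theorem}\label{th:K}
Let $\pi$ be irreducible of dimension $n\ge2$, and let $\Omega$ be a uniformly random subset of $G$ of size $m\le n$. With probability at least $1-1/n$,
\[
K_{\Omega,\pi}\le C\,\frac{\log^2(2n)}{\log(en/m)} .
\]
\end{theorem}

\begin{IEEEproof}
A \textit{state} is a positive semidefinite $2n\times2n$ matrix $\omega$ with $\tr\omega=1$. Write $\omega(g)=\tr(\omega H_g)\in[-1,1]$, with $H_g$ as in (\ref{eq:dilation}). If $\omega=vv^*$ with $v=(x,y)$, then $\omega(g)=2\re\langle x,\pi(g)y\rangle$. This has two consequences. First,
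\[
K_{\Omega,\pi}\le2\max_\omega\sum_{g\in\Omega}\omega(g)^2 .
\]
Second, by (\ref{eq:schur}) and convexity, every state satisfies
\begin{align}\label{eq:flat}
\frac1{|G|}\sum_{g\in G}\omega(g)^2\le\frac1n .
\end{align}

List $\Omega$ in random order as $g_1,\dots,g_m$. Let $\lambda_j=2^{-j}$ for $0\le j\le j_1=\lceil\frac12\log_2m\rceil$, and put
\[
\kappa=\frac{\log(2n)}{\log(en/m)}\ge\frac12 .
\]
A \textit{word} of length $u\ge0$ is a sequence of $u$ triples $(i,j,\epsilon)$ with $1\le i\le m$, $0\le j\le j_1$ and $\epsilon=\pm1$. Its state is $\omega_H=e^H/\tr e^H$, where $H$ is the sum of $\frac12\epsilon\lambda_jH_{g_i}$ over its triples. There are at most $(2n^2)^u$ words of length $u$.

\begin{lemma}\label{lem:words}
With probability at least $1-1/n$, for all $u\ge0$, all words of length $u$ and all $j\le j_1$,
\[
|\{g\in\Omega:|\omega_H(g)|>\lambda_j\}|\le C\lambda_j^{-2}+C\kappa(u+1).
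\]
\end{lemma}
\begin{IEEEproof}
Fix $j$ and a word, and condition on the at most $u$ elements $g_i$ that it uses. This fixes $\omega_H$. By (\ref{eq:flat}), the set $B=\{g\in G:|\omega_H(g)|>\lambda_j\}$ has at most $|G|/(n\lambda_j^2)$ elements. Let $k=\lceil15\lambda_j^{-2}+4\kappa(u+1)\rceil$. Since $|G|\ge n^2\ge2m$, the probability that at least $k$ unused elements fall into $B$ is at most
\[
\binom mk\Big(\frac2{n\lambda_j^2}\Big)^k\le\Big(\frac m{en}\Big)^k\le(2n)^{-4(u+1)} .
\]
The sum of these bounds over all words and all $j$ is at most $1/n$. Outside these events, each count is at most $u+k$.
\end{IEEEproof}

Fix $\Omega$ as in Lemma~\ref{lem:words} and an arbitrary state $\omega$. We build a word in stages $j=0,\dots,j_1$, starting from the empty word. In stage $j$, as long as some $i$ satisfies $|\omega(g_i)-\omega_H(g_i)|>\lambda_j$, we append $(i,j,\epsilon)$, where $\epsilon$ is the sign of this difference. Consider
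\[
\Psi(H)=\log\tr e^H-\tr(\omega H).
\]
Then $\Psi\ge0$ and $\Psi(0)=\log(2n)$. For $|t|\le1$, the Golden-Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ \cite[Chapter IX]{Bhatia} and the bound $e^{tH_g}\le(1+t^2)\Id+tH_g$ give
\[
\Psi(H+tH_g)\le\Psi(H)-t\big(\omega(g)-\omega_H(g)\big)+t^2 .
\]
So each step of stage $j$ lowers $\Psi$ by at least $\lambda_j^2/4$. In particular, stage $j$ ends after a finite number $t_j$ of steps, and $\sum_jt_j\lambda_j^2\le4\log(2n)$. After stage $j$ the word has length $u_j=t_0+\dots+t_j$. Summing a geometric series gives
\[
\sum_ju_j\lambda_j^2\le6\log(2n).
\]
At the end of stage $j$, every $g\in\Omega$ with $|\omega(g)|>2\lambda_j$ satisfies $|\omega_H(g)|>\lambda_j$. By Lemma~\ref{lem:words}, the number $N_j$ of such $g$ is at most $C\lambda_j^{-2}+C\kappa(u_j+1)$. Consequently,
\begin{align*}
\sum_{g\in\Omega}\omega(g)^2&\le4m\lambda_{j_1}^2+\sum_{j=0}^{j_1}16\lambda_j^2N_j\\
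&\le C(j_1+1)+C\kappa\log(2n)\le C\kappa\log(2n).
\end{align*}
This proves the theorem.
\end{IEEEproof}

Since $K_{\Omega,\pi}$ is monotone in $\Omega$, every irreducible representation has a set of $\lfloor n^{1-\alpha}\rfloor$ group elements all of whose subsets satisfy $C_{\Omega,\pi}\le C\alpha^{-1}\log n$ in every realization. The last example shows that no choice of sampling set removes this logarithm, either from the constant or from the restricted isometry property.

\begin{proposition}\label{prop:pauli}
Let $\pi$ be the Pauli representation, let $\alpha\in(0,\frac12)$, and let $n=2^q$ be sufficiently large. Every $\Omega$ of size $m\ge n^\alpha$ satisfies $K_{\Omega,\pi}\ge c_\alpha\log n$. Moreover, Theorem~\ref{th:main}(c) holds.
\end{proposition}
\begin{IEEEproof}
The matrices $\pi(a,b)$ and $\pi(a',b')$ commute or anticommute according to the value of the form $a\cdot b'+a'\cdot b\in\Z_2$. No $2q+2$ of them anticommute pairwise. Indeed, their Gram matrix for this form would have zeros on the diagonal and ones elsewhere. Such a matrix of even size is its own inverse over $\Z_2$, whereas a Gram matrix has rank at most $2q$.

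By the Erd\H{o}s-Szekeres bound for Ramsey numbers, any $\binom{2q+t}{t-1}$ group elements therefore include $t$ whose matrices commute. Choose $\beta\in(0,\alpha/4]$ with $(3e/\beta)^\beta\le2^\alpha$, and let $t=\lfloor\beta q\rfloor$. Then
\[
\binom{2q+t}{t-1}\le\binom{3q}{t}\le(3e/\beta)^{\beta q}\le n^\alpha\le m .
\]
So $\Omega$ contains $t$ elements whose matrices commute. Each of these matrices has square $\pm\Id$, and hence at most two eigenvalues. They therefore have a joint eigenspace $W$ of dimension $d\ge n2^{-t}\ge n^{1-\alpha/4}$. Taking $x=y\in W\cap\Sph$ gives $K_{\Omega,\pi}\ge t$.

For Theorem~\ref{th:main}(c) we may assume $m\ge s\ge n^\alpha$, because otherwise $\Phi$ annihilates a nonzero $s$-sparse vector. Choose a realization in which $W$ is spanned by $e_1,\dots,e_d$. Then
\[
\|\Phi x\|_2^2\ge\frac tm|\langle x,\xi\rangle|^2\qquad\text{for all }x\in W .
\]
The number of $j\le d$ with $|\xi_j|^2\ge\frac\alpha2\log n$ is binomial with mean $dn^{-\alpha/2}\ge n^{\alpha/4}s$. By Chebyshev's inequality, it is at least $s$ with probability $1-o(1)$. Let $x$ be the normalized restriction of $\xi$ to $s$ such coordinates. Then
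\[
\|\Phi x\|_2^2\ge\frac{\alpha\,t\,s\log n}{2m}\ge2
\]
if $m\le c_\alpha s\log^2n$. Hence $\delta_s\ge1$.
\end{IEEEproof}

We close with two limitations. The sharpness of Theorem~\ref{th:main}(b) has been shown only for fixed $\delta$ and $n^\alpha\le s\le n^{1-\alpha}$. Also, although almost every sampling set with $\log n\le m\le n$ has bounded $D_{\Omega,\pi}$, the proof does not exhibit one. An explicit choice, for instance for the affine group, remains to be found.

\end{document}
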